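# Can the effect of a sustained incremental intervention be learned from a mixing time series? A doubly exponential threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the odds of issuing a heat alert were multiplied by a constant $\delta\ne1$ on every day, with no end date. Could the resulting mean outcome be learned from one observed time series of length $T$? The usual route to long-run effects assumes that the system forgets its past *under the intervention*, which we never observe. We assume only bounded outcomes, sequential unconfoundedness, and strong mixing of the *observed* series of propensity scores, treatments and outcomes, with $\alpha(k)\le K\exp(-b^k)$. For unrestricted propensity scores, the answer changes when $b$ crosses Specht's ratio,
$$S=\frac{(\delta-1)\,\delta^{1/(\delta-1)}}{e\log\delta}.$$
First, if $b>S$ and the propensity scores are known or estimable at a polynomial rate, a weighted estimator of slowly growing duration has error at most $\exp\{-(\log T)^{\theta-o(1)}\}$, where $\theta=1-\log S/\log b$. Second, no estimator improves the exponent $\theta$. Third, if $b<S$, no estimator is uniformly consistent, even for stationary series with coin-flip treatments. In particular, no geometric mixing rate suffices, however close $\delta$ is to one. Finally, the lower bounds persist with polynomially many independent sites. The case $b=S$ is left open.

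*Key words:* Incremental propensity score; Long-run effect; Minimax rate; Specht's ratio; Strong mixing.

## 1. Introduction

An incremental intervention multiplies the odds of treatment by a chosen factor, and its effect is identified without the usual overlap condition (Kennedy, 2019). Wu and others (2021) adapted it to time series in order to study heat alerts. They first define the mean outcome under an intervention that lasts for the whole study period. Because that quantity is hard to estimate, they then turn to an intervention confined to the last $t_0+1$ days. A weather service that changes its alert policy, however, keeps the change. We therefore ask: *how quickly must the observed series forget its past for the short intervention to approximate the sustained one?*

The difficulty is that mixing of the data is a statement about the existing policy. A sustained intervention moves the series onto treatment paths that were exponentially rare under that policy, and the system may have a long memory on those paths.

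Earlier work avoids this difficulty in three ways. First, the time series literature uses short or history-conditional estimands (van der Laan and Malenica, 2018; Bojinov and Shephard, 2019; Papadogeorgou and others, 2022), and Lai and Wager (2026) use infinitesimal policy changes. Second, work on long horizons often assumes independent trajectories. This includes the variance analysis of Kim and others (2021) and the exponential lower bound of Jajoo (2026). Third, work on long-run means imposes a Markov model that mixes under the target policy. The closest result is that of Hu and Wager (2023). They show that weighting over a partial history attains a polynomial minimax rate when a partially observed chain contracts in total variation under both policies. Mehrabi and Wager (2024) also assume contraction under both policies for their long-run results. In probability theory, Bryc and Dembo (1996) proved a large deviation principle for stationary sequences with $\alpha(k)\ll\exp\{-k(\log k)^{1+\epsilon}\}$. This might suggest that slightly faster than geometric mixing is enough to control exponential reweighting.

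For the sustained mean it is far from enough. With bounded outcomes, no Markov structure and no mixing assumption on the intervened series, we show that the boundary for uniformly consistent estimation lies at $\alpha(k)\approx\exp(-S^k)$. We also find the exponent of the minimax rate on the favorable side of this boundary. We know of no earlier threshold or minimax rate for a long-run causal effect under mixing of the observed series alone.

Section 2 gives notation and an example, and Section 3 defines the estimands and assumptions. Section 4 contains the main results. Section 5 treats multiple sites, Section 6 evaluates the threshold numerically, and Section 7 discusses limitations. All proofs are in the Supplementary Materials at the end.

## 2. Set up

### 2.1 Mathematical Notations

On each day $t\ge1$ we record covariates $\mathbf C_t$, then a treatment $W_t\in\{0,1\}$, then an outcome $Y_t$. Let $\mathcal F_t=\sigma(\mathbf C_{1:t},W_{1:(t-1)},Y_{1:(t-1)})$ and $p_t=P(W_t=1\mid\mathcal F_t)$. Fix $\delta>0$ with $\delta\neq1$, and put $\Lambda=\max(\delta,1/\delta)$.

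The incremental time-varying propensity score (ItvPS) intervention replaces $p_t$ by $q(p_t)$. The function $q$ and the daily likelihood ratio are
$$q(p)=\frac{\delta p}{1-p+\delta p},\qquad \omega_t=\frac{\delta^{W_t}}{1-p_t+\delta p_t}.$$
Thus $\Lambda^{-1}\le\omega_t\le\Lambda$ and $E(\omega_t\mid\mathcal F_t)=1$. Intervals such as $(u,v]$ are sets of integers, and $\omega_A=\prod_{s\in A}\omega_s$.

Let $O_t=(p_t,W_t,Y_t)$. The strong mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over $t$, $A\in\sigma(O_s:s\le t)$ and $A'\in\sigma(O_s:s\ge t+k)$. The coefficient $\beta(k)\ge\alpha(k)$ is the largest total variation distance between the joint law of such a past and future and the product of their laws.

### 2.2 Motivating Example

Suppose alerts are issued independently with probability $p$, let $\delta>1$, and fix $a$ with $p<a<q(p)$. Let $Y_t=\lambda$ if more than a fraction $a$ of the last $L$ days had an alert, and $Y_t=0$ otherwise. The unknown $\lambda\in\{-1,1\}$ says whether a long spell of frequent alerts helps or harms.

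Under the observed policy, $Y_t\ne0$ has probability at most $e^{-cL}$, where $c=2(a-p)^2$. Hence $\beta(k)\le 3Le^{-cL}$ for $k<L$ and $\beta(k)=0$ for $k\geq L$, so the series mixes geometrically, uniformly in $L$. If $\log T\ll L\ll T$, the data say almost nothing about $\lambda$, yet the sustained mean is close to $\lambda$.

A sufficiently fast geometric rate excludes this example. We will see that it does not exclude the phenomenon.

## 3. Causal Estimand and Identification

### 3.1 Sustained and Finite-duration Estimands

For $0\le\ell\le t$, let $\tau_t(\ell)$ be the mean potential outcome on day $t$ when the intervention acts on $(t-\ell,t]$ and the observed policy acts before that. Taking $\ell=t_0+1$ gives the duration-$t_0$ estimand of Wu and others (2021), averaged over the earlier history. Our target is their general estimand with a constant odds ratio,
$$\bar\tau_T=\frac1T\sum_{t=1}^T\tau_t(t),$$
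which we call the *sustained mean*.

### 3.2 Assumptions and Identification

**Assumption 1 (SUTVA and unconfoundedness).** *Potential outcomes and covariates are consistent and do not depend on later treatments. Given $\mathcal F_t$, the treatment $W_t$ is independent of the potential outcomes and covariates that follow it.*

The g-formula (Robins, 1986) then gives
$$\tau_t(\ell)=E\{\omega_{(t-\ell,t]}Y_t\}.$$

**Assumption 2 (Ranges).** *For all $t$, $|Y_t|\le1$ and $p_t\in\Pi$, where $\Pi\subseteq[0,1]$ is a fixed set that meets $(0,1)$.*

The choice $\Pi=[0,1]$ is allowed, so no overlap is required.

**Assumption 3 (Observed mixing).** *For constants $b>1$ and $K>0$, $\alpha(k)\le K\exp(-b^k)$ for all $k\ge1$.*

Stationarity is not assumed. The constant against which $b$ must be compared is
$$S=\sup_{p\in\Pi}\frac{1-p+\delta p}{\delta^{p}}=\exp\Big[\sup_{p\in\Pi}\mathrm{KL}\{p\,\|\,q(p)\}\Big]>1,$$
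where $\mathrm{KL}$ is the Kullback–Leibler divergence between Bernoulli laws. For $\Pi=[0,1]$, the supremum is attained at $p=1/\log\delta-1/(\delta-1)$ and has the value given in the abstract. This is Specht's (1960) bound on the ratio of an arithmetic mean to a geometric mean. When $b>S$, we write
$$\theta=1-\frac{\log S}{\log b}\in(0,1).$$

## 4. Estimation and Its Limits

### 4.1 Weighted Estimation

Our first result says when a short intervention approximates the sustained one.

**Proposition 1 (Truncation bias).** *Suppose Assumptions 1–3 hold with $b>S$. For each $\theta'\in(0,\theta)$ there is a constant $K'$, depending only on $(\delta,\Pi,b,K,\theta')$, such that*
$$|\tau_t(\ell)-\tau_t(t)|\le K'\exp(-\ell^{\theta'})\qquad\text{for all }1\le\ell\le t.$$

The proof is in Section S.1. Its idea is that pausing an intervention of length $\ell$, at a random place and for slightly fewer than $\log\ell/\log S$ days, barely changes the law of the series. Observed mixing can be applied across the pause. It must, however, overcome weights that are exponential in $\ell$, and hence doubly exponential in the length of the pause.

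Given estimates $\hat p_t\in[0,1]$ with corresponding weights $\hat\omega_t$, the weighted estimator of Wu and others (2021) is
$$\hat\tau_T(\ell)=\frac1{T-\ell+1}\sum_{t=\ell}^T\hat\omega_{(t-\ell,t]}Y_t .$$

**Proposition 2 (Upper bound).** *Suppose Assumptions 1–3 hold with $b>S$, and $T^{-1}\sum_{t\le T}E|\hat p_t-p_t|\le T^{-\epsilon}$ for a fixed $\epsilon>0$. With $\ell=\lceil\log T/\log\log T\rceil$,*
$$E|\hat\tau_T(\ell)-\bar\tau_T|\le\exp\{-(\log T)^{\theta-o(1)}\},$$
*uniformly over all laws and propensity estimates satisfying these conditions.*

The proof is in Section S.2. The duration $\ell$ does not depend on $b$, $K$ or $\Pi$.

### 4.2 Minimax Risk

Define
$$\mathcal R_T=\inf_{\hat\tau}\,\sup_P\,E_P|\hat\tau-\bar\tau_T|.$$
The supremum is over laws satisfying Assumptions 1–3. The estimator may use all data from days $1,\dots,T$, including the true propensity scores. The estimator $\hat\tau=0$ shows that $\mathcal R_T\le1$.

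**Proposition 3 (Threshold and minimax rate).** *Fix $\delta\neq1$, $\Pi$, $b>1$ and $K>0$.*

1. *If $b>S$, then $\mathcal R_T=\exp\{-(\log T)^{\theta+o(1)}\}$.*
2. *If $b<S$, then $\liminf_{T}\mathcal R_T>0$. Moreover, for each $\varepsilon>0$, $\liminf_T\mathcal R_T\ge1-\varepsilon$ once $K$ is large enough.*

*The lower bounds hold over the subclass of stationary series with no covariates, i.i.d. treatments and $\beta(k)\le K\exp(-b^k)$.*

The proof is in Sections S.3–S.5. Part 2 holds for every $K>0$, so it covers every positive mixing envelope of the form $\exp(-e^{o(k)})$. This includes $e^{-ck}$ and $\exp(-k^c)$ for arbitrarily large $c$.

The hard examples depend on $T$, as is usual for minimax bounds. In them, the factual mean and every $\tau_t(\ell)$ with $\ell\le\log T$ are exactly zero. For $b<S$ and large $K$, their sustained mean is nevertheless close to $+1$ or $-1$, and the data cannot reveal which.

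The examples transmit a sign through a hierarchy of time scales. At each scale, a stretch of the observed policy erases the sign exactly, while the intervention almost always preserves it. Building long-range order scale by scale goes back to Dyson (1969) and Bramson and Kalikow (1993). Here we must also keep the observed series doubly exponentially mixing.

## 5. Multi-site Time Series

Pooling counties does not move the threshold, even when there is no heterogeneity between them.

**Proposition 4 (Multiple sites).** *Fix $A>0$. Proposition 3 remains true if the estimator observes $N\le T^A$ independent series with the same law.*

The proof is in Section S.5.

## 6. Numerical Illustration

The table evaluates $S$, and $\theta$ at $b=2$, from their formulas. The last two columns describe a policy under which no day has an alert probability above $0.1$.

| $\delta$ | $S$, $\Pi=[0,1]$ | $\theta$ | $S$, $\Pi=[0,0.1]$ | $\theta$ |
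|---|---|---|---|---|
| 2 | 1.061 | 0.91 | 1.026 | 0.96 |
| 5 | 1.367 | 0.55 | 1.192 | 0.75 |
| 10 | 1.857 | 0.11 | 1.509 | 0.41 |

The heat alert analysis of Wu and others (2021) goes up to $\delta=10$. At that value, with unrestricted propensity scores, the condition $\alpha(k)\le K\exp(-1.8^k)$ does not permit uniformly consistent estimation of the sustained mean. The condition $\alpha(k)\le K\exp(-1.9^k)$ does.

## 7. Discussion

For bounded outcomes, we have found how much observed mixing is needed to read a finite-duration ItvPS estimate as the effect of a permanent policy. The requirement is doubly exponential, and the best attainable rate is then slower than every power of $T$. In practice, such a reading will therefore rest on structural knowledge, such as the contraction assumed by Hu and Wager (2023). Our results do not affect the finite-duration estimand as a target in its own right.

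Three limitations remain. First, the bounds are worst-case, and we do not suggest that heat alert data resemble our examples. Second, we do not decide consistency at $b=S$. Third, our lower bounds concern $\alpha$- and $\beta$-mixing. Stronger notions, such as $\phi$-mixing, may have different thresholds.

## Supplementary Materials

We use the inequality $|\mathrm{Cov}(f,g)|\le4\alpha(k)\|f\|_\infty\|g\|_\infty$, valid when $f$ is a function of $(O_s)_{s\le t}$ and $g$ is a function of $(O_s)_{s\ge t+k}$ (Ibragimov, 1962).

### S.1 Proof of Proposition 1

**Lemma 1 (Pauses).** *Let $B>S$, let $k\ge2(\log\delta)^2/\{\log(B/S)\}^2$ be an integer, and let $n=\lceil16B^k\rceil$. For $\ell\le\ell'\le t$ and $r=\lfloor\ell/(nk)\rfloor$,*
$$|\tau_t(\ell')-\tau_t(\ell)|\le2^{1-r}+4r\Lambda^{\ell'}\alpha(k).$$

*Proof.* Put $A=(t-\ell,t]$ and $A'=(t-\ell',t]$. Let $Q$ be the probability with density $\omega_A$ or $\omega_{A'}$. The first part of the argument applies to both. It is a conditional form of the principle that importance sampling needs about $e^{\mathrm{KL}}$ draws (Chatterjee and Diaconis, 2018), used here to recover the observed policy from the intervened one.

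For $I=(u,u+k]\subseteq A$, let $Z_I=1/\omega_I$. For bounded $\mathcal F_{u+k+1}$-measurable $f$,
$$E_Q(Z_If\mid\mathcal F_{u+1})=E(f\mid\mathcal F_{u+1}).\tag{1}$$
Under $P$, we have $E(-\log\omega_s\mid\mathcal F_s)\le\log S$. The centered term $-(W_s-p_s)\log\delta$ has conditional variance at most $(\log\delta)^2/4$. Chebyshev's inequality for the sum of these martingale differences gives $P(Z_I>B^k\mid\mathcal F_{u+1})\le1/8$.

Write $Z_I=Z_I'+Z_I''$, where $Z_I'=Z_I\mathbf 1(Z_I\le B^k)$. By (1),
$$E_Q(Z_I\mid\mathcal F_{u+1})=1,\qquad E_Q(Z_I'^2\mid\mathcal F_{u+1})\le B^k,\qquad E_Q(Z_I''\mid\mathcal F_{u+1})\le\tfrac18 .$$

Place $r$ disjoint segments in $A$, numbered from left to right, each consisting of $n$ consecutive intervals $I$ of length $k$. Define
$$\Delta_i=1-\frac1n\sum_{I\text{ in segment }i}Z_I .$$
Center each $Z_I'$ and $Z_I''$ at its $Q$-conditional mean given the start of $I$, and condition on the history at the start of segment $i$. The average of the centered $Z_I'$ has $L^2$ norm at most $(B^k/n)^{1/2}\le1/4$. The average of the centered $Z_I''$ has $L^1$ norm at most $1/4$. So $|\Delta_i|$ has conditional mean at most $1/2$, and
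$$E_Q\Big|\prod_{i=1}^r\Delta_i\Big|\le2^{-r}.\tag{2}$$

Now insert the telescoping identity
$$1=\prod_{i=1}^r\Delta_i+\sum_{i=1}^r\frac1n\sum_{I\text{ in segment }i}Z_I\prod_{h>i}\Delta_h$$
into $\tau_t(\ell')-\tau_t(\ell)=E\{(\omega_{A'}-\omega_A)Y_t\}$. By (2), the first product contributes at most $2^{1-r}$ in absolute value. The term indexed by $i$ and $I=(u,u+k]$ is $n^{-1}E(fg)$, where
$$f=\omega_{(t-\ell',u]}-\omega_{(t-\ell,u]},\qquad g=\omega_{(u+k,t]}\,Y_t\prod_{h>i}\Delta_h .$$
Here $Ef=0$, $f$ depends on $(O_s)_{s\le u}$, and $g$ depends on $(O_s)_{s\ge u+k}$.

The product of $\Delta_h$ and the weight of its segment is a difference of two numbers in $[0,\Lambda^{nk}]$. Similarly, $f$ is a difference of two numbers in $[0,\Lambda^{u-t+\ell'}]$. Hence $\|f\|_\infty\|g\|_\infty\le\Lambda^{\ell'}$ and $|E(fg)|\le4\Lambda^{\ell'}\alpha(k)$. Summing over the $rn$ intervals proves the lemma. ∎

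To prove Proposition 1, choose $B\in(S,b)$ with $1-\log B/\log b>\theta'$. Put $c=2\log\Lambda+2$ and $k=\lceil\log(c\ell)/\log b\rceil$. Then
$$\alpha(k)\le Ke^{-c\ell},\qquad nk\le17kB(c\ell)^{\log B/\log b}.$$
For all $\ell$ beyond some constant $\ell_0$, Lemma 1 applies and $2\ell^{\theta'}\le r\le\ell$. For $\ell\le\ell'\le\min(2\ell,t)$ it gives
$$|\tau_t(\ell')-\tau_t(\ell)|\le2^{1-r}+4K\ell e^{-2\ell}\le(2+4K)\exp(-\ell^{\theta'}).$$
Sum this bound along $\ell,2\ell,4\ell,\dots$, stopping at $t$. For $\ell<\ell_0$, use $|\tau_t(\cdot)|\le1$. ∎

### S.2 Proof of Proposition 2

Let $\tilde\tau$ be the estimator computed with the true scores. Proposition 1 gives
$$|E\tilde\tau-\bar\tau_T|\le K'\exp(-\ell^{\theta'})+2\ell/T .$$
Each summand of $\tilde\tau$ is bounded by $\Lambda^\ell$ and depends on $\ell$ consecutive $O_s$. Since $\alpha(k)$ is summable, $\mathrm{Var}(\tilde\tau)=O(\ell\Lambda^{2\ell}/T)$.

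The derivative of $\omega_t$ in $p_t$ is at most $\Lambda^2$ in absolute value. Therefore
$$|\hat\tau_T(\ell)-\tilde\tau|\le\frac{\ell\Lambda^{\ell+1}}{T-\ell+1}\sum_{t\le T}|\hat p_t-p_t| .$$
For our choice of $\ell$, $\Lambda^\ell=T^{o(1)}$. The risk is thus at most $K'\exp(-\ell^{\theta'})+T^{-\min(\epsilon,1/2)+o(1)}$ for every $\theta'\in(0,\theta)$, which proves the claim. ∎

### S.3 Construction of the Hard Examples

By exchanging the two treatment labels, we may assume $\delta>1$. Fix $B\in(1,S)$ and $b_1>b$. Choose $p\in\Pi\cap(0,1)$ with $\mathrm{KL}\{p\|q(p)\}>\log B$, and write $q=q(p)$. By continuity there is $a\in(p,q)$ with $\mathrm{KL}(a\|q)\ge\log B$.

We build a stationary series on $\mathbb Z$ and observe it from day 1. The treatments are i.i.d. Bernoulli($p$) under $P$ and i.i.d. Bernoulli($q$) under $Q$. All auxiliary randomness is independent of them and has the same law under $P$ and $Q$. Each day carries a supply of independent uniform variables. These and $W_t$ are the *inputs* of day $t$.

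There are $J$ levels. They are specified by integers $k_1<\dots<k_J$, growing at least geometrically with a fixed ratio, and by probabilities $\pi_1>\dots>\pi_J>0$. Define $i_j$ by $2^{i_j}\le\sqrt{k_j}<2^{i_j+1}$, and put
$$d_j=3^{i_j}\le k_j^{4/5},\qquad e_j=k_j+d_j,\qquad L_j=\lceil b_1^{k_j}\rceil,\qquad\eta_j=\frac1{10k_j},\qquad\nu_j=\frac{\eta_j}{1+\eta_j}.$$
We take $k_1$ large enough, independently of $J$, that
$$\sum_j\frac{4\log(11k_j)}{\sqrt{k_j}}\le2(a-p)^2,\qquad 6d_j\le k_j,\qquad L_j\ge6k_j,\qquad B^{\sqrt{k_j}/2}\ge4.\tag{3}$$

**Step 1: blocks.** A randomly shifted periodic grid would not be mixing, so we use the following substitute.

**Lemma 2.** *There are jointly stationary random sets $\mathbb Z=M_0\supset M_1\supset\cdots$ such that consecutive points of $M_i$ are between $2^i$ and $3^i$ apart. For every integer $x$, the two families*
$$\big\{M_i\cap(-\infty,\,x-2\cdot3^i]\big\}_{i\ge1}\quad\text{and}\quad\big\{M_i\cap[x+2\cdot3^i,\,\infty)\big\}_{i\ge1}$$
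*are independent.*

*Proof.* There is a stationary 1-dependent process with values in $\{1,2,3,4\}$ whose neighboring values always differ (Holroyd and Liggett, 2016, Theorem 1). For $c=1,2,3,4$ in turn, select each site of color $c$ that has no selected neighbor. Consecutive selected sites are 2 or 3 apart. Selection depends only on colors within distance 3, so the selections on two half-lines at distance at least 8 are independent.

Obtain $M_i$ by enumerating $M_{i-1}$ in order and applying an independent copy of this selection. The resulting law does not depend on where the enumeration starts, which gives stationarity.

At least seven points of $M_{i-1}$ lie between the two half-lines of order $i$. Given $M_1,\dots,M_{i-1}$, the two restrictions of $M_i$ are therefore independent. Each has a law determined by $M_{i-1}$ on its own half-line. Induction on $i$ finishes the proof. ∎

A *level-$j$ block* is an interval $(x,x']$ between consecutive points of $M_{i_j}$. Its length lies in $[\sqrt{k_j}/2,\,d_j]$, and blocks of different levels are nested or disjoint.

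Independently, give the days i.i.d. *ranks* $H_t\in\{0,\dots,J\}$ with $P(H_t\ge j)=\pi_j$ for $j\geq1$. The blocks and ranks form the *environment* $\mathcal E$.

**Step 2: labels.** Call a block $I$ *heavy* if $\sum_{t\in I}W_t>a|I|$. The Hoeffding and Chernoff bounds give
$$P(I\text{ heavy}\mid\mathcal E)\le e^{-2(a-p)^2|I|},\qquad Q(I\text{ not heavy}\mid\mathcal E)\le B^{-|I|}.\tag{4}$$

**Lemma 3.** *Each level-$j$ block can be given two labels with values in $\{1,-\eta_j\}$ such that:*

- *each label is a translation-covariant function of the inputs and blocks inside its own block;*
- *both labels of a heavy block equal $1$;*
- *under $P$, given $\mathcal E$, all labels of all levels are independent with mean zero.*

*Proof.* Mean zero means that a level-$j$ label equals 1 with probability $\nu_j$. We define the labels level by level, and the first label of a block before the second.

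Consider a label $X$ of a level-$j$ block $I$. Let $h$ be the $P$-conditional probability that $I$ is heavy, given $\mathcal E$ and the labels already defined inside $I$. By induction those labels are independent, and each value of a level-$i$ label has probability at least $\nu_i\ge1/(11k_i)$. Counting $X$, there are at most $4|I|/\sqrt{k_i}$ level-$i$ labels inside $I$. By (3) and (4),
$$\frac h{\nu_j}\le\exp\Big\{-2(a-p)^2|I|+|I|\sum_{i\le j}\frac{4\log(11k_i)}{\sqrt{k_i}}\Big\}\le1 .$$
Set $X=1$ if $I$ is heavy. Otherwise set $X=1$ with probability $(\nu_j-h)/(1-h)$, using a new uniform variable from the last day of $I$. Then $X=1$ has conditional probability $\nu_j$, whatever the earlier labels inside $I$ are. Distinct level-$j$ blocks use disjoint inputs, so independence is preserved. ∎

Under $Q$, the labels are computed from the inputs by these same functions.

**Step 3: a polynomial.** Let $I_1,\dots,I_n$ be consecutive level-$j$ blocks covering $m$ days. A *run* is a consecutive sublist of them. It is *long* if it covers at least $k_j$ days. Let $\Gamma\subseteq\{0,1\}^n$ be the set of patterns with no long run of zeros, and define the multilinear polynomial
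$$F(x)=\sum_{z\in\Gamma}\prod_{i=1}^nx_i^{z_i}(1-x_i)^{1-z_i}.$$
On $[0,1]^n$ this is the reliability function of a consecutive-failure system. We will evaluate it at labels, which can be negative.

**Lemma 4.**

(a) *On $\{1,-\eta_j\}^n$ we have $|F|\le1$, and $F(x)=1$ if $x$ has no long run of entries $-\eta_j$.*

(b) *$F(x)=0$ if $x$ vanishes on a long run.*

(c) *If $X_1,\dots,X_n$ are independent mean-zero labels, then $E|F(X)|\le\frac52\,2^{-m/k_j}$.*

(d) *If $0\le1-x_i\le(1+\eta_j)B^{-|I_i|}$ for all $i$, then $F(x)\ge(1-2B^{-k_j})^n$.*

*Proof.* Part (b) is immediate from the definition.

For (a) and (c), cut the list from the left into $g$ minimal long runs and a remainder that is not long. Each piece has at most $k_j$ blocks, and $m<(2g+1)k_j$. No pattern in $\Gamma$ is identically zero on any of the $g$ runs.

Suppose $u_i\ge0$, $v_i\ge1$ and $u_i+v_i\le1+2\eta_j$. The sum of $\prod u_i^{z_i}v_i^{1-z_i}$ over the nonzero patterns on one run is at most $e^{1/5}-1<1/4$. The sum over all patterns on the remainder is at most $e^{1/5}<5/4$. Hence
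$$\sum_{z\in\Gamma}\prod_iu_i^{z_i}v_i^{1-z_i}\le\tfrac54\,4^{-g}.\tag{5}$$
Taking $u_i=E|X_i|\le2\eta_j$ and $v_i=E|1-X_i|=1$ proves (c).

For (a), a pattern contributes only if $z_i=1$ wherever $x_i=1$. So $F(x)$ is the product of the corresponding polynomials for the maximal runs of $-\eta_j$. A run that is not long contributes 1. A long run contributes at most $5/16$ in absolute value, by (5) with $u_i=\eta_j$ and $v_i=1+\eta_j$.

For (d), condition (3) gives $x\in[0,1]^n$. Thus $F(x)$ is the probability of $\Gamma$ under independent Bernoulli($x_i$) variables. The set $\Gamma$ is an intersection of at most $n$ increasing events, one for each starting block of a long run. Each fails with probability at most $(1+\eta_j)^{k_j}B^{-k_j}\le2B^{-k_j}$. Increasing events are positively correlated under a product law (Harris, 1960), which gives the bound. ∎

**Step 4: outcomes.** Let $t$ have rank $j\ge1$. Its *parent* $t^-$ is the latest earlier day of rank at least $j$, and its *window* is $V_t=(t^--e_j,\,t]$. Call $t$ *active* if $t-t^-\ge L_j$.

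For an inactive day, put $F_t=0$. For an active day, let $F_t$ be the polynomial $F$ of the level-$j$ blocks contained in $V_t$. Evaluate it at the first label of each block contained in $(t^-,t]$, and at the second label of each remaining block.

No label is used by two days. Indeed, the intervals $(t^-,t]$ of rank-$j$ days are disjoint. Second labels come from $(t^--e_j,\,t^-+d_j]$, and the parents of distinct active rank-$j$ days are at least $L_j$ apart.

Take a new input $U_t$, uniform on $(-1,1)$. Let the *sign* $\sigma_t$ be $1$ if $U_t<F_t$ and $-1$ otherwise, so that its conditional mean is $F_t$. For $\lambda\in\{-1,1\}$, define
$$Y_t=\begin{cases}0,&H_t=0,\\ \sigma_tY_{t^-},&1\le H_t<J,\\ \lambda\sigma_t,&H_t=J.\end{cases}$$
The recursion ends at the latest rank-$J$ day not after $t$. Call the resulting law $P_\lambda$.

This law is stationary, and $Y_t$ is a function of auxiliary variables and of treatments up to day $t$. Potential outcomes are obtained by inserting other treatment values into the same function. Assumptions 1 and 2 hold, with $p_t=p$.

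The blocks in an active window cover at least $L_j$ days. By Lemma 4(c), for a day of rank $j$,
$$P(\text{replacing }F_t\text{ by }0\text{ changes }\sigma_t\mid\mathcal E)=\tfrac12E(|F_t|\mid\mathcal E)\le\tfrac54\,2^{-L_j/k_j}.\tag{6}$$

### S.4 Mixing of the Hard Examples

**Lemma 5.** *Under $P_\lambda$,*
$$\beta(k)\le8\sum_{j:\ k_j+6d_j>k}2^{-L_j/k_j}.$$
*Consequently, $\beta(k)\le K\exp(-b^k)$ for all $k\ge1$ if $k_1$ is large enough, independently of $J$ and the $\pi_j$.*

*Proof.* By stationarity, take the past to be $t\le0$ and the future to be $t\ge k$. Call level $j$ *fine* if $k_j+6d_j\le k$, and *coarse* otherwise.

*Removing coarse signs near the gap.* For each coarse $j$, replace $F_t$ by 0 on every rank-$j$ day whose window meets $[-2d_j,\,k+2d_j]$. This interval has length at most $3k_j$. Since $L_j\ge6k_j$ and $e_j\le2k_j$, it meets at most two active windows of rank $j$.

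By (6), the modified series differs from the original with probability at most $\frac52\sum_{j\text{ coarse}}2^{-L_j/k_j}$. Comparing the joint law and the two marginals costs a factor of 3. It therefore suffices to prove that the modified past and future are independent. From now on we work with the modified series.

*The core.* Let $j_0$ be the largest fine level, and put $d=d_{j_0}$. Let $u$ be the last point of $M_{i_{j_0}}$ not exceeding $4d$, and let $v$ be its last point before $k$. The *core* $(u,v]$ is a union of level-$j_0$ blocks. We have $u\ge0$ and $v\ge k-d$, so
$$v-e_j\ge4d\ge u\qquad\text{for every fine }j.\tag{7}$$
If there is no fine level, take $d=0$ and $u=v=k-1$.

Call a day of positive rank a *root* if $t^-\le v<t$. A coarse root has $F_t=0$, because its window contains $v$. The window of an active root of fine rank $j$ contains $(v-e_j,v]$. This interval lies in the core by (7), and its level-$j$ blocks form a long run, since $v$ is a block endpoint. Call the labels that the root uses on this run *reserved*.

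*Outcomes at roots are fair signs.* Let $\mathcal G$ be generated by:

- the environment $\mathcal E$;
- all inputs outside the core, except the $U_t$ of roots;
- the variables $U_t$ in the core;
- all unreserved fine labels in the core.

By Lemma 3, the reserved labels are still independent with mean zero given $\mathcal G$.

Every non-root sign is $\mathcal G$-measurable. A fine non-root uses only unreserved labels. A coarse non-root either has $F_t=0$ or has a window disjoint from the core. In particular, the past and all $Y_t$ with $t\le v$ are $\mathcal G$-measurable.

Given $\mathcal G$, the root signs depend on disjoint sets of independent variables. Each has mean zero, either because $F_t=0$ or by multilinearity and Lemma 4(b). The outcomes at roots are therefore i.i.d. fair signs given $\mathcal G$. We may replace them by new fair signs attached to those days, without changing the joint law of past and future.

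*Independence.* After this replacement, the past is a function of:

- the inputs, ranks and fine sets $M_{i_j}$ on $(-\infty,0]$;
- the sets $M_{i_j}\cap(-\infty,-2d_j]$ for coarse $j$.

A fine non-root $t>v$ has $t^->v$, so by (7) its window lies in $(4d,\infty)$. The point $v$, the roots, and the choice of which later signs were modified are also determined to the right of $4d$. The future is thus a function of:

- the new signs, and the inputs and ranks on $(4d,\infty)$;
- the fine sets $M_{i_j}$ on $[4d,\infty)$;
- the sets $M_{i_j}\cap[k+2d_j,\infty)$ for coarse $j$.

These two collections are independent, by Lemma 2 with $x=2d$. This proves the displayed bound.

Finally, $b_1>b$ and $d_j\le k_j^{4/5}$. For large $k_1$ this gives
$$8\cdot2^{-L_j/k_j}\le K\,2^{-k_j}\exp(-b^{k_j+6d_j})\qquad\text{for all }j.$$
Summing over the coarse levels gives the second claim. ∎

### S.5 Proofs of Propositions 3 and 4

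The upper bound follows from Proposition 2 applied to one site with the true scores. We prove the lower bounds for $N\le T^A$ sites. In each case the parameters will satisfy
$$L_J/k_J\ge\log T\,\log\log T,\qquad \pi_J^{-1}+e_J\le(\log T)^{O(1)}.\tag{8}$$

**Reduction to two laws.** Replace $F_t$ by 0 on all rank-$J$ days in $[1,T]$ and on the last rank-$J$ day before 1. The law of the data then does not depend on $\lambda$. By (6) and (8), the total variation distance between the $N$-site samples from $P_1$ and $P_{-1}$ is at most $3N(T+1)2^{-L_J/k_J}=o(1)$.

Let $\mu=E_QY_0$ when $\lambda=1$. If $s$ is the latest rank-$J$ day not after $t$, then $Y_t$ uses only treatments in $(s^--e_J,\,t]$. The length $D$ of this interval depends only on the ranks, and $ED\le2/\pi_J+e_J$. Coupling the treatments from day 1 onward gives $|\tau_t(t)-\lambda\mu|\le2P(D>t)$. Hence
$$|\bar\tau_T-\lambda\mu|\le2ED/T .$$
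The two sustained means are negatives of each other. Le Cam's two-point bound and Lemma 5 now give
$$\mathcal R_T\ge\{1-o(1)\}\big\{\mu-(\log T)^{O(1)}/T\big\}.\tag{9}$$

**The case $b>S$.** Take $J=1$ and $\pi_1=1/L_1$. Let $k_1$ be the least integer for which the first condition in (8) holds. Then
$$L_1=(\log T)^{1+o(1)},\qquad B^{k_1}=(\log T)^{\log B/\log b_1+o(1)}.$$
Under $Q$, given $\mathcal E$, the labels in one window are independent, since they belong to disjoint blocks. By (4), their means satisfy the hypothesis of Lemma 4(d). By multilinearity, $E_Q(F_0\mid\mathcal E)$ is therefore nonnegative.

Given $H_0=1$, the distance from day 0 to its parent lies in $[L_1,2L_1]$ with probability at least $e^{-1}-e^{-2}>1/5$. In that case the window has at most $3L_1$ blocks. Thus
$$\mu\ge\frac{(1-2B^{-k_1})^{3L_1}}{5L_1}\ge\frac{\exp(-12L_1B^{-k_1})}{5L_1}=\exp\{-(\log T)^{1-\log B/\log b_1+o(1)}\}.$$
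Insert this in (9). Since $B<S$ and $b_1>b$ can be arbitrarily close to $S$ and $b$, part 1 follows.

**The case $b<S$.** Choose $b<b_1<b_2<B<S$, and then $\gamma>1$ so close to 1 that
$$b_1b_2^{\gamma-2}<1,\qquad b_2^\gamma<B .$$
Fix a large $k_1$, and set $k_{j+1}=\lfloor\gamma k_j\rfloor$ and $\pi_j=b_2^{-k_j}$. Let $J$ be the least index for which the first condition in (8) holds. Then $k_J=O(\log\log T)$, so the second condition holds too.

Work under $Q$ with $\lambda=1$, and condition on $H_0\ge1$. The outcome $Y_0$ is the product of the signs along the line of parents that starts at day 0 and ends at its first rank-$J$ day.

For $j<J$ and $s\ge1$, day $-s$ can be a rank-$j$ member of this line only if no day in $(-s,0)$ has rank above $j$. The expected number of rank-$j$ members is therefore at most
$$1+\sum_{s\ge1}\pi_j(1-\pi_{j+1})^{s-1}=1+\frac{\pi_j}{\pi_{j+1}}\le2b_2^{(\gamma-1)k_j}.$$
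The same final bound holds for $j=J$, where there is exactly one member.

Whether a day $t$ is a rank-$j$ member depends only on the ranks in $[t,0]$. Given that it is, $t-t^-$ is geometric with mean $1/\pi_j$. By Lemmas 3 and 4(a), $\sigma_t=1$ unless one of two events occurs:

- The day is inactive. This has probability at most $L_j\pi_j\le2(b_1/b_2)^{k_j}$.
- Its window contains a long run with no heavy block. By (4) and a union bound over starting blocks, this has probability at most $(\pi_j^{-1}+e_j)B^{-k_j}\le2(b_2/B)^{k_j}$.

Consequently,
$$Q(Y_0\ne1\mid H_0\ge1)\le\xi:=4\sum_{j\ge1}\big\{(b_1b_2^{\gamma-2})^{k_j}+(b_2^\gamma/B)^{k_j}\big\}.$$
The number $\xi$ does not depend on $J$, and it tends to zero as $k_1\to\infty$. Take $k_1$ so large that $\xi\le1/4$. Then $\mu\ge\pi_1/2$, and (9) gives $\liminf_T\mathcal R_T\ge\pi_1/2>0$.

For the second claim of part 2, let $\varepsilon\in(0,1)$. Run the construction with some $b'\in(b,S)$ in place of $b$, with mixing constant 1, and with $\xi\le\varepsilon/4$. Choose $w$ with $(1-\pi_1)^w\le\varepsilon/2$. Let $Y_t^*$ be the most recent nonzero outcome in $(t-w,t]$, or zero if there is none. Then
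$$E_QY_0^*\ge(1-\varepsilon/2)(1-2\xi)\ge1-\varepsilon .$$
The new series has $\beta(k)\le\exp\{-(b')^{k-w+1}\}$ for $k\ge w$. It therefore satisfies $\beta(k)\le K\exp(-b^k)$ for all $k$, once $K$ exceeds a constant that does not depend on $T$.

A nonzero $Y_t^*$ still descends from the latest rank-$J$ day not after $t$. The derivation of (9) is thus unchanged, and $\liminf_T\mathcal R_T\ge1-\varepsilon$. This proves Propositions 3 and 4. ∎

**Finite-duration estimands in the examples.** We finish by checking the remark after Proposition 3. Let $\ell\le\log T$, so that $\ell\le L_J-d_J$. Given $\mathcal E$, a nonzero $Y_t$ or $Y_t^*$ is a product of signs, one of which is $\sigma_s$ for the latest rank-$J$ day $s\le t$.

If $s$ is inactive, $\sigma_s$ is an independent fair sign. Otherwise $(s^--e_J,\,s^-+d_J]$ precedes the intervention and contains a long run of level-$J$ blocks. The labels that $s$ uses on this run have mean zero and are independent of all other labels. Lemma 4(b) then gives $\tau_t(\ell)=0$.
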